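\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Proc}{\mathit{Proc}}
\newcommand{\dom}{\mathit{dom}}
\newcommand{\Lin}{\mathit{Lin}}
\newcommand{\aud}{\mathrm{aud}}
\newcommand{\PF}{\mathrm{PF}_\sigma}
\newcommand{\PG}{\mathrm{PG}_\delta}
\newcommand{\PD}{\mathrm{P}\Delta}
\newcommand{\sse}{\subseteq}
\newcommand{\sm}{\setminus}
\newcommand{\es}{\emptyset}
\newcommand{\ov}[1]{\overline{#1}}

\begin{document}
\title{On distributed monitoring with partial knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\section{Introduction}

A monitor watches a running system and tries to tell from a finite observation whether the execution satisfies a given property. Following Pnueli and Zaks~\cite{PZ}, the property is \emph{monitorable} if a definite answer remains possible, whatever has been observed so far. In an asynchronous system a process knows only the causal past of its last action. When executions are Mazurkiewicz traces, these causal pasts are the \emph{prime} traces, and the corresponding safety properties are the \emph{prime-closed} sets~\cite{DG}.

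Diekert and Muscholl~\cite{DM} defined \emph{local monitorability} in this setting. Their main theorem concerns the set $\R_\Gamma$ of traces with a connected alphabet in which the processes of $\Gamma$ act infinitely often and eventually see every event. Consider the subsets of $\R_\Gamma$ that are, together with their complements, countable unions of prime-closed sets. The theorem makes two assertions: these sets form a Boolean algebra containing all prime-closed sets, and they are locally monitorable. The restriction to $\R_\Gamma$ is a piece of knowledge about the system. The authors ask which other kinds of knowledge would do, and whether connectedness can be dropped.

Related questions have since been studied for a single observer. Diekert and Leucker~\cite{DL} showed that, in a completely metrizable space, a set is monitorable if it is both a countable union and a countable intersection of monitorable sets. Henzinger and Sara\c{c}~\cite{HS} studied monitorability of word languages under an assumption on the system. Camerlo and Dagnino~\cite{CD} characterized the second countable spaces in which every set is monitorable. These results do not apply to local monitoring, since prime-open sets are not closed under intersection, and since a process may lose contact with the others for good. We know of no later work on the questions raised in~\cite{DM}.

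In this paper we determine all sets $K$ of traces, called \emph{contexts}, such that both assertions hold with $K$ in place of $\R_\Gamma$. We call $K$ \emph{separated} if the first assertion holds. We strengthen the second one to a \emph{covering property}, show that the two are equivalent over separated contexts, and characterize the covering property for arbitrary $K$ (Thm.~\ref{thm:general}). Our main result concerns recognizable $K$. Here the covering property is equivalent to an explicit condition on ultimately periodic traces (Thm.~\ref{thm:rec}), and separation has a finite criterion too. Hence one can decide whether the theorem of~\cite{DM} holds over a given recognizable context. For B\"uchi automata as input the problem is in PSPACE for each fixed distributed alphabet, and PSPACE-hard already for one process (Thm.~\ref{thm:compl}).

We also answer in the negative the two questions of~\cite{DM} about dropping connectedness, and find the alphabets that are responsible (Prop.~\ref{prop:discon}). Over $\R_\Gamma$ itself we obtain local monitorability for a class of properties that is in general strictly larger (Cor.~\ref{cor:fair}).

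\section{Preliminaries}

We follow the notation of~\cite{DM}, and refer to~\cite{Book} for background. Each letter $a$ of a finite alphabet $\Sigma$ has a non-empty domain $\dom(a)$ in a finite set $\Proc$ of processes. Two letters are \emph{independent} if their domains are disjoint, and two traces are independent if their letters are. The \emph{components} of $\Sigma$ are the connected components of the dependence relation. We write $\M$ for the finite traces, $\R$ for the finite or infinite traces, $\le$ for the prefix order, and $1=1^\omega$ for the empty trace. For $\Pi\sse\Proc$, the set $\R(\Pi)$ consists of the traces whose letters have domains contained in $\Pi$, and $\Pi^c=\Proc\sm\Pi$.

A finite trace $p$ is \emph{prime} if it has exactly one maximal event, its \emph{last event}. The label of this event is $\max(p)$, and $\dom(p)=\dom(\max(p))$. By $\P(X)$ we denote the set of prime prefixes of traces in $X$. A set of traces is \emph{coherent} if it has an upper bound. The following standard facts are used throughout.
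\begin{enumerate}
\item[(T1)] The prime prefixes of $x$ are the causal pasts of its events. We have $x\le y$ if and only if all of them are prefixes of $y$. Coherent primes with intersecting domains are comparable.
\item[(T2)] We have $x\le y$ if and only if, on each process, the word of $x$ is a prefix of the word of $y$. If in addition each letter occurs as often in $x$ as in $y$, then $x=y$.
\item[(T3)] A pairwise coherent set has a least upper bound. If $w\in\M$ and $x$ are coherent, then $w=rr'$, $x=ry$ and $w\sqcup x=wy$, with $r'$ and $y$ independent.
\end{enumerate}
The \emph{prime closure} $\ov X$ is the set of traces whose prime prefixes all belong to $\P(X)$.

A set $K\sse\R$ is \emph{recognizable} if the set $\Lin(K)$ of its linearizations is a regular language of finite and infinite words. Equivalently, $K$ is definable in monadic second-order logic~\cite{EM}. In this case we use the syntactic congruence of Arnold~\cite{Arn}, refined by the alphabet. It identifies $u,u'\in\M$ if they have the same letters and if, for all $r,s,w\in\M$,
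\[
rusw^\omega\in K\iff ru'sw^\omega\in K,\qquad r(us)^\omega\in K\iff r(u's)^\omega\in K .
\]
The quotient morphism $h$ has finite image and \emph{saturates} $K$: whether a product $u_0u_1\cdots$ of finite traces lies in $K$ depends only on the sequence $(h(u_i))_i$.

\begin{definition}\label{def:mon}
A \emph{context} is a set $K\sse\R$. For a prime $t$ let $K_t=K\cap t\R$. An \emph{extension} of $s\in\P(K)$ is a prime $t\in\P(K)$ with $s\le t$.
\begin{enumerate}
\item A family of subsets of $K$ is \emph{locally monitorable} if every $s\in\P(K)$ has an extension $t$ such that $K_t$ is contained in a member of the family. If $s$ has no such extension, the family \emph{fails at} $s$. A set $L\sse K$ is locally monitorable if $\{L,K\sm L\}$ is.
\item The sets $K\sm V\R$, with $V$ a set of primes, are \emph{prime-closed} in $K$. Their complements in $K$ are \emph{prime-open}. Countable (possibly empty) unions of prime-closed sets form the class $\PF(K)$, and their complements form $\PG(K)$. We put $\PD(K)=\PG(K)\cap\PF(K)$.
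\end{enumerate}
\end{definition}

A recognizable prime-closed subset of $\R$ is a \emph{locally safety language}. For $\es\ne\Gamma\sse\Proc$, let $\R^\circ_\Gamma$ be the set of traces in which every process of $\Gamma$ has infinitely many events and every event is below or equal to one that involves a process of $\Gamma$. The set $\R_\Gamma$ consists of the traces in $\R_\Gamma^\circ$ that have a connected alphabet. For $K=\R_\Gamma$, Def.~\ref{def:mon} is the definition of~\cite[Sec.~5]{DM}.

\begin{theorem}[{\cite[Thm.~6]{DM}}]\label{thm:DM}
Let $K=\R_\Gamma$.
\begin{enumerate}
\item $\PD(K)$ is a Boolean algebra containing all prime-open and all prime-closed subsets of $K$.
\item Every set in $\PD(K)$ is locally monitorable.
\end{enumerate}
\end{theorem}

\section{Local monitoring in a context}

\begin{definition}
A context $K$ is \emph{separated} if $K_p\in\PF(K)$ for every prime $p$. It has the \emph{covering property} if every countable cover of $K$ by prime-closed subsets is locally monitorable.
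\end{definition}

The class $\PF(K)$ is closed under countable unions and finite intersections. So $\PD(K)$ is always a Boolean algebra, and the first assertion of Thm.~\ref{thm:DM} holds over $K$ exactly if $K$ is separated. The covering property implies the second assertion. It also implies that every countable cover by sets from $\PF(K)$ is locally monitorable. For finite covers of $\R$ over a connected alphabet, this is the statement of~\cite[Thm.~5]{DM}.

\begin{example}\label{ex:sep}
Every $K\sse\R^\circ_\Gamma$ is separated. Indeed, $K_p$ is the union of the sets $K_q$ with $q\ge p$ and $\dom(q)\cap\Gamma\neq\es$. Such a set $K_q$ is prime-closed, because by (T1) a trace of $K\sm K_q$ has a prime prefix that is not coherent with $q$.

The set $K$ of maximal traces of a prime-closed set $F\sse\R$ is separated too. If $x\in K$ is coherent with $p\in\P(K)$, then $x\sqcup p\in F$, hence $p\le x$. By (T3), $K_p$ is prime-closed in $K$.
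\end{example}

The \emph{audience} $\aud(t)$ of $t\in\P(K)$ is the union of the sets $\dom(t')$ over all extensions $t'>t$. It consists of the processes to which $t$ can still be passed on, and it decreases along extensions. We call $s$ \emph{stable} if all its extensions have the same audience. Clearly every $s\in\P(K)$ has a stable extension.

\begin{lemma}\label{lem:stable}
Let $s$ be stable and $\Pi=\aud(s)$.
\begin{enumerate}
\item For each $\alpha\in\Pi$, every extension of $s$ has arbitrarily long extensions $t$ with $\alpha\in\dom(t)$.
\item There is an extension $t$ of $s$ such that every $p\in\P(K_t)$ satisfies $p\le t$, or $s<p$, or $\dom(p)\cap\Pi=\es$. In particular, $t^{-1}K\sse\R(\Pi)\R(\Pi^c)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first item follows by applying stability repeatedly. For the second, let $\Pi=\{\alpha_1,\dots,\alpha_k\}$ and choose extensions $s<t_1<\dots<t_k=t$ with $\alpha_i\in\dom(t_i)$. (Take $t=s$ if $k=0$.) If $p\in\P(K_t)$ and $\alpha_i\in\dom(p)$, then $p$ is comparable with $t_i$. So $p\le t$ or $s<p$. In the latter case $\dom(p)\sse\Pi$, which gives the last claim. \qed
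\end{proof}

A prime $p$ is \emph{possible} at $t\in\P(K)$ if $p\in\P(K_t)$. It is \emph{persistent} at $t$ if it is possible at every extension of $t$. Note that the prime prefixes of $t$ are persistent at $t$. A set $D$ of extensions of $s$ is \emph{dense above} $s$ if it is closed under extension and every extension of $s$ has an extension in $D$. We consider two conditions.
\begin{enumerate}
\item[(C1)] Every $s\in\P(K)$ has an extension $t$ such that each prime possible at $t$ is persistent at some extension of $s$.
\item[(C2)] For every $s\in\P(K)$ and all sets $D_0,D_1,\dots$ dense above $s$, there are $t_n\in D_n$ and $x\in K$ such that each prime persistent at some $t_n$ is a prefix of $x$.
\end{enumerate}
Condition (C2) plays the role of the Baire category theorem. The alternating choice at the end of the next proof is a standard device, used for instance in~\cite[Prop.~3.2]{CD}.

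\begin{theorem}\label{thm:general}
Let $K\sse\R$ be arbitrary.
\begin{enumerate}
\item $K$ has the covering property if and only if it satisfies (C1) and (C2).
\item If $K$ satisfies (C2), then every countable cover of $K$ by locally monitorable sets is locally monitorable.
\item If $K$ is separated, then it has the covering property if and only if every set in $\PD(K)$ is locally monitorable.
\end{enumerate}
In particular, both assertions of Thm.~\ref{thm:DM} hold over $K$ if and only if $K$ is separated and satisfies (C1) and (C2).
\end{theorem}

\begin{proof}
(1) Assume (C1) and (C2), and suppose that a cover by sets $K\sm V_n\R$ fails at $s$. Then at every extension of $s$ some prime of $V_n$ is possible. Let $D_n$ consist of the extensions of $s$ at which some prime of $V_n$ is persistent. Applying (C1) to the extensions of $s$ shows that $D_n$ is dense above $s$. The trace $x\in K$ given by (C2) lies in every $V_n\R$, a contradiction.

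Suppose next that (C1) is violated at $s$. Let $V$ be the set of primes that are persistent at no extension of $s$. Then $K\sm V\R$ contains no $K_t$ with $t$ an extension of $s$. For $p\in V$, the set $D_p$ of extensions of $s$ at which $p$ is not possible is dense above $s$. Hence $K\sm D_p\R$ contains no such $K_t$ either, while it does contain $K_p$. So $K\sm V\R$ and the sets $K\sm D_p\R$ form a cover that fails at $s$.

Finally, suppose that $s$ and $(D_n)_n$ violate (C2). Passing to an extension of $s$ and restricting the $D_n$, we may assume that $s$ is stable. Consider the prime-closed sets
\[
K\sm D_n\R\qquad\text{and}\qquad F_{r,p}=(K\cap\ov{K_r})\sm p\R ,
\]
where $r$ is an extension of $s$ and $p$ is persistent at $r$. They cover $K$: if $x\in K$ has prefixes $t_n\in D_n$ for all $n$, then it lacks a prime $p$ persistent at some $t_n$, and so $x\in F_{t_n,p}$.

This cover fails at $s$. Let $t$ be an extension of $s$. By density, $K_t\not\sse K\sm D_n\R$. Assume that $K_t\sse F_{r,p}$. Then all extensions of $t$ lie in $\P(K_r)$ and are coherent with $r$. One of them, say $t'$, satisfies $r\le t'$. This is trivial if $r=s$. Otherwise $\dom(r)\sse\aud(s)$, and it follows from Lem.~\ref{lem:stable}(1) and (T1). Now $p$ is possible at $t'$, although $K_{t'}\sse K_t$ is disjoint from $p\R$. This is a contradiction.

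(2) Suppose that a cover $(L_n)_n$ by locally monitorable sets fails at $s$. Then the extensions $t$ of $s$ with $K_t\cap L_n=\es$ form a set $D_n$ that is dense above $s$. The trace $x$ given by (C2) lies in every $K_{t_n}$, hence in no $L_n$, a contradiction.

(3) One direction has been noted already. For the other, assume that all sets in $\PD(K)$ are locally monitorable, and suppose that a prime-closed cover $(F_n)_n$ fails at $s$. Since $K$ is separated, $F_n\in\PD(K)$. So every extension of $s$ has an extension $t$ with $K_t\cap F_n=\es$. By iterating this, we see that no $K_t$ with $t$ an extension of $s$ is covered by finitely many $F_n$. Hence each such $K_t$ meets infinitely many of the disjoint sets
\[
F'_n=F_n\sm(F_0\cup\dots\cup F_{n-1})\in\PD(K).
\]
List the extensions of $s$ as $t_0,t_1,\dots$. Choose pairwise distinct indices $i_0,j_0,i_1,j_1,\dots$ such that $K_{t_k}$ meets both $F'_{i_k}$ and $F'_{j_k}$. The set $L=\bigcup_kF'_{i_k}$ and its complement are unions of sets $F'_n$, so $L\in\PD(K)$. Both meet every $K_{t_k}$, so $L$ is not locally monitorable, a contradiction. \qed
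\end{proof}

\subsection{Connected case}

We first consider contexts in which every active process can always be informed.

\begin{corollary}\label{cor:comm}
Let $K\sse\R(\Pi)$ and $\aud(t)=\Pi$ for all $t\in\P(K)$. Assume that some $G\in\PG(\R)$ satisfies $\ov K\cap G\sse K$ and $\P(K\cap G)=\P(K)$. Then $K$ has the covering property.
\end{corollary}

\begin{proof}
Every $s\in\P(K)$ is stable. Take $t$ as in Lem.~\ref{lem:stable}(2). Each prime possible at $t$ is a prefix of an extension of $s$, which gives (C1). Write $G=\bigcap_nU_n\R$ with sets of primes $U_n$. As $K_t$ meets $G$, some prime of $U_n$ is possible at $t$. Thus every $s\in\P(K)$ has an extension in $U_n\R$.

Given dense sets $D_n$, we can therefore build a chain $t_0\le t_1\le\cdots$ such that $t_n\in D_n\cap U_n\R$ and $t_n$ has at least $n$ events on each process of $\Pi$. Its limit $x$ lies in $\ov K\cap G\sse K$. A prime $p$ persistent at some $t_n$ is coherent with every $t_k$, so $p\le t_k$ for $k>|p|$ by (T1). This gives (C2). \qed
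\end{proof}

The \emph{Scott-closed} subsets of $K$ are the sets $K\sm U\R$, where $U\sse\M$ is arbitrary. The second part of the next corollary is a trace analogue of the theorem of~\cite{DL}.

\begin{corollary}\label{cor:fair}
Let $\Sigma'$ be a component of $\Sigma$. Let $K$ be a set of traces over $\Sigma'$ that includes all those in which each letter of $\Sigma'$ occurs infinitely often. Then $K$ has the covering property. Moreover, $L\sse K$ is locally monitorable whenever $L$ and $K\sm L$ are countable unions of Scott-closed subsets of $K$.
\end{corollary}

\begin{proof}
Every finite trace over $\Sigma'$ is a prefix of a prime in $\P(K)$ with any prescribed last letter from $\Sigma'$. To see this, append a walk through the dependence graph that visits all letters of $\Sigma'$. So Cor.~\ref{cor:comm} applies, with $G$ the set of traces in which each letter of $\Sigma'$ occurs infinitely often.

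If $K_s\not\sse K\sm U\R$, then some trace of $K_s$ has a prefix $u\in U$, and $s$ has an extension $t\ge s\sqcup u$. Hence Scott-closed sets are locally monitorable, and we conclude by Thm.~\ref{thm:general}(2). \qed
\end{proof}

Corollary~\ref{cor:fair} applies to every non-empty $\R_\Gamma$, and to $\R$ if $\Sigma$ is connected. So it contains the monitorability statements of Theorems~5 and~6 of~\cite{DM}.

\begin{example}
Let $\Gamma=\Proc=\{\alpha,\beta\}$ and $\Sigma=\{a,b,d\}$, with $\dom(a)=\{\alpha\}$, $\dom(b)=\{\beta\}$ and $\dom(d)=\Proc$. We use as a context the language of~\cite[Ex.~3]{DM}, namely
\[
K=W\cup((a^*+b^*)d)^+a^\omega b^\omega,\qquad\text{where } W=((a^*+b^*)d)^\omega .
\]
The prefix $dab$ is below no prime of $\P(K)$, so finite prefixes cannot be gathered into primes as in the proof in~\cite{DM}. Still, Cor.~\ref{cor:comm} applies, with $G$ saying that $d$ occurs and that both processes act infinitely often.

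Every $K_t$ contains $td^\omega\in W$ and $tda^\omega b^\omega\notin W$. So $W$ is not locally monitorable in $K$. Since $W\in\PG(K)$, we obtain $W\notin\PF(K)$, and hence $W\notin\PF(\R_\Gamma)$. On the other hand, within $\R_\Gamma$ the set $W$ is Scott-closed (``no $a$ is concurrent with a $b$''), and its complement (``finitely many $d$'') is in $\PF(\R_\Gamma)$. So Cor.~\ref{cor:fair} covers $W$, whereas Thm.~\ref{thm:DM} does not.
\end{example}

\subsection{Disconnected case}

Remarks~3 and~5 of~\cite{DM} ask whether Theorems~5 and~6 of that paper remain true without connectedness, that is, over $\R$ for arbitrary $\Sigma$ and over $\R^\circ_\Gamma$. For disconnected alphabets, \cite{DM} uses a weaker form of Def.~\ref{def:mon}, in which $s\le t$ is replaced by $K_s\cap K_t\neq\es$. We call this \emph{weakly monitorable}, and treat both forms.

For $K=\R$ all components of $\Sigma$ are called \emph{relevant}. For $K=\R_\Gamma^\circ$ the relevant components are those that involve a process of $\Gamma$. A component is \emph{branching} if it has at least two letters.

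\begin{proposition}\label{prop:discon}
Let $K=\R$ or $K=\R^\circ_\Gamma\neq\es$.
\begin{enumerate}
\item $K$ has the covering property if and only if there is only one relevant component, or no relevant component is branching.
\item If at most one relevant component is branching, then every countable cover of $K$ by prime-closed sets is weakly monitorable.
\item If two relevant components are branching, then some cover of $K$ by two sets from $\PF(K)$ is not weakly monitorable. For $K=\R_\Gamma^\circ$ the two sets can be chosen complementary.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) For one relevant component use Cor.~\ref{cor:fair}. If no relevant component is branching, then $K$ has a greatest element, and a prime-closed set containing it is all of $K$. Otherwise there are dependent letters $a\ne b$ in one relevant component and a letter $c$ in another. The cover $\{K\sm a\R,\,K\sm b\R\}$ fails at $c$.

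(2) Choose a relevant component $\Sigma'$ such that all other relevant components are singletons $\{c\}$, and let $z$ be the product of the corresponding traces $c^\omega$. The projection $K'$ of $K$ to $\Sigma'$ satisfies $K'z\sse K$, and it has the covering property by Cor.~\ref{cor:fair}.

Given a prime-closed cover $(F_n)_n$ of $K$, the non-empty sets among $\{x\in K'\mid xz\in F_n\}$ form a prime-closed cover of $K'$. So each prime over $\Sigma'$ has an extension $t$ with $K'_tz\sse F_n$ for some $n$. Every trace of $K_t$ is a prefix of a trace of $K'_tz$, hence $K_t\sse F_n$. The remaining primes of $\P(K)$ are prefixes of $z$, so they are possible at any such $t$.

(3) Take dependent letters $a\neq b$ in one relevant component, and dependent letters $c\ne d$ in another. For $K=\R$ put $A=\R\sm a\R$, $A'=\ov{a\R}$, $C=\R\sm c\R$ and $C'=\ov{c\R}$. The sets
\[
L_1=(A\cap C)\cup(A'\cap C'),\qquad L_2=(A\cap C')\cup(A'\cap C)
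\]
are in $\PF(\R)$ and cover $\R$. Let $t$ be prime. By symmetry we may assume that $t$ has no letter from the component of $c$. Let $x=t\sqcup a$ if $t$ and $a$ are coherent, and $x=t$ otherwise. Then $xc$ and $xd$ are both in $A\sm A'$, or both in $A'\sm A$. Moreover $xc\in C'\sm C$ and $xd\in C\sm C'$. So $t\R$ is contained neither in $L_1$ nor in $L_2$.

For $K=\R_\Gamma^\circ$ let $L$ be the symmetric difference of $K_a$ and $K_c$. By Ex.~\ref{ex:sep}, $L\in\PD(K)$. Let $t\in\P(K)$, again without letters from the component of $c$. Take a trace of $K_t$ and replace its part in this component by $cy$ or by $dy$, where $y$ contains each letter of the component infinitely often. Both results are in $K_t$, and exactly one is in $L$. \qed
\end{proof}

\begin{remark}
The counterexample for $\R$ needs only two components. This corrects the first sentence of~\cite[Rem.~3]{DM}.
\end{remark}

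\section{Recognizable contexts}

In this section $K$ is recognizable. The \emph{type} of $t\in\P(K)$ is the pair $(t^{-1}K,\max(t))$. There are finitely many types. For $v\in\M$, the type of $t$ determines whether $tv\in\P(K)$, and if so it determines the type of $tv$. In particular it determines $\aud(t)$.

We call $t$ \emph{recurrent} if each extension of $t$ has an extension with the type of $t$. This means that the type of $t$ lies in a terminal strongly connected component of the finite graph of types. So every prime of $\P(K)$ has a recurrent extension, and extensions of recurrent primes are recurrent. Recurrent primes are stable. A \emph{loop} at $t$ is a trace $v\in\M$ such that $tv$ is in $\P(K)$ and has the type of $t$. The loops form a monoid $\Lambda(t)$.

\begin{lemma}\label{lem:split}
Let $t$ be recurrent and $\Pi=\aud(t)$. Then $t^{-1}K\sse\R(\Pi)\R(\Pi^c)$. Let $Z(t)$ be the projection of $t^{-1}K$ to $\R(\Pi^c)$. Every extension of $t$ has the form $tv$ with $v\in\R(\Pi)$, and satisfies $Z(tv)=Z(t)$.
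\end{lemma}

\begin{proof}
By Lem.~\ref{lem:stable}(2) the inclusion holds for some extension of $t$. It then holds for all further extensions, and one of these has the type of $t$.

Let $tv$ be an extension. Then $v=yz$ with $y\in\R(\Pi)$ and $z\in\R(\Pi^c)$. If $z\neq1$, then the last event of $tv$ lies in $z$, contrary to the definition of $\Pi$. So $v\in\R(\Pi)$, and therefore $Z(tv)\sse Z(t)$. Equality holds because $Z$ depends only on the type, and the type of $t$ recurs. \qed
\end{proof}

Thus $Z(t)$ describes what the processes that will never hear of $t$ may still do. The following observation will be used several times. Let $z\in\R(\Pi^c)$ and $y\in\R(\Pi)$, and let $p$ be a prime with $\dom(p)\cap\Pi=\es$. The last event of $p$ cannot lie in $y$, so
\begin{equation}\label{eq:side}
p\le tyz\iff p\le tz .
\end{equation}

A loop $v$ at a recurrent prime $t$ is \emph{rich} if $h(v)$ is an idempotent in the minimal ideal of the finite monoid $H=h(\Lambda(t))$. Rich loops exist. Since $h$ records the alphabet, a rich loop contains all letters that occur in any loop. So it involves every process of $\aud(t)$. The next lemma is an algebraic form of the zero-one law for $\omega$-regular sets in Baire category, see e.g.~\cite{VV}.

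\begin{lemma}\label{lem:zeroone}
Let $t$ be recurrent, $\Pi=\aud(t)$, $z\in\R(\Pi^c)$, and let $v$ be a rich loop. For all $w_0,w_1,\ldots\in\Lambda(t)$ we have
\[
t\,(w_0vw_1vw_2\cdots)\,z\in K\iff tv^\omega z\in K .
\]
\end{lemma}

\begin{proof}
Write $z=z_0z_1\cdots$ with finite factors. These commute with all loops. So for loops $y_i$, whether $t(y_0y_1\cdots)z$ is in $K$ depends only on $(h(y_i))_i$.

By Ramsey's theorem, $w_0vw_1v\cdots=wu_1u_2\cdots$, where $w$ is a loop, each $u_i$ is a product of consecutive factors $vw_j$, and all $h(u_i)$ are equal to one idempotent $f$. Let $e=h(v)$. Then $ef=f$. Since $eH$ is a minimal right ideal, $e\in fH$, and hence $fe=e$.

Without affecting membership in $K$, we may now drop $w$, because $tw$ has the type of $t$. We may then replace $u_1u_2\cdots$ by $(vu_1)^\omega=v(u_1v)^\omega$, and finally replace this by $v^\omega$. \qed
\end{proof}

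Our criterion is the following condition on a recurrent prime $t$.
\begin{enumerate}
\item[(R)] $Z(t)$ has a greatest element $z$, and there is $v\in\Lambda(t)$ such that $t(vw)^\omega z\in K$ for all $w\in\Lambda(t)$.
\end{enumerate}
By Lem.~\ref{lem:zeroone}, the second half of (R) is equivalent to $tv^\omega z\in K$ for some, or for every, rich loop $v$.

\begin{theorem}\label{thm:rec}
For recognizable $K\sse\R$ the following are equivalent.
\begin{enumerate}
\item $K$ has the covering property.
\item Every countable cover of $K$ by sets $K\cap F$, with $F$ a locally safety language, is locally monitorable.
\item Every recurrent prime satisfies (R).
\end{enumerate}
If $K$ is moreover separated, then they are also equivalent to each of:
\begin{enumerate}
\setcounter{enumi}{3}
\item Every set in $\PD(K)$ is locally monitorable.
\item Every recognizable set in $\PD(K)$ is locally monitorable.
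\end{enumerate}
\end{theorem}

\begin{proof}
The implications $(1)\Rightarrow(2)$ and $(1)\Rightarrow(4)\Rightarrow(5)$ are clear.

$(3)\Rightarrow(1)$. We use Thm.~\ref{thm:general}. For (C1) we may assume that $s$ is recurrent. Take $t$ as in Lem.~\ref{lem:stable}(2), and let $p$ be possible at $t$. If $p\le t$ or $s<p$, then $p$ is persistent at $t$ or at $p$, respectively. Otherwise $p\le tz'$ for some $z'\in Z(t)$, by~\eqref{eq:side}. Since $z'\in Z(t')$ for all extensions $t'$ of $t$, the prime $p$ is persistent at $t$.

For (C2) let $D_0,D_1,\dots$ be dense above $s$. Take a recurrent extension $t$ of $s$, a rich loop $v$ at $t$, and the greatest element $z$ of $Z(t)$. Put $\Pi=\aud(t)$. By density and recurrence we can choose loops $w_n$ successively, so that $t_n=tw_0vw_1\cdots vw_n\in D_n$. By (R) and Lem.~\ref{lem:zeroone}, the trace $x=t(w_0vw_1v\cdots)z$ is in $K$.

Let $p$ be persistent at $t_n$, and let $k>n+|p|$. Then $p\le t_kyz'$ for some $y\in\R(\Pi)$ and $z'\in Z(t)$. Since $v$ involves all processes of $\Pi$, each event of $y$ has more than $|p|$ events below it. So the last event of $p$ is not in $y$, and $p\le t_kz'\le t_kz\le x$.

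$(2)\Rightarrow(3)$. Let $t$ be a recurrent prime that violates (R), and let $\Pi=\aud(t)$. By Lem.~\ref{lem:split}, all primes in $\P(tZ(t))$ are persistent at $t$. So none of the sets
\begin{equation}\label{eq:cover}
K\sm p\R,\qquad p\in\P(tZ(t)),
\end{equation}
contains $K_{t'}$ for an extension $t'$ of $t$. If $\Pi=\es$, then $\Lambda(t)=\{1\}$ and $tZ(t)=K_t$. The violation of (R) then says that $K_t$ has no greatest element. So the sets~\eqref{eq:cover} cover $K$, and this cover fails at $t$.

Let $\Pi\neq\es$, and fix a rich loop $v$. A \emph{mark} is a prime $twv$ with $w\in\Lambda(t)$. The marks that are prefixes of a trace $x$ form a chain, since they all end with $\max(t)$. Let $m(x)$ be their number, and let
\[
F_n=\{x\in K\mid m(x)\le n\}.
\]
The condition $m(x)\le n$ says that $x$ has no prefix that is a mark $r$ with $m(r)>n$. The set $t\Lambda(t)v$ of marks is recognizable, so this condition is definable in monadic second-order logic. It thus defines a locally safety language. Every extension $t'$ of $t$ has an extension $twv^{n+1}$ with $w\in\Lambda(t)$. Therefore $K_{t'}\not\sse F_n$.

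It remains to show that every $x\in K$ with $m(x)=\infty$ lies in one of the sets~\eqref{eq:cover}. If $twv$ is a mark of $x$, then $tw$ is a prime prefix of $x$ that also ends with $\max(t)$. So we can select infinitely many marks $twv$ of $x$ such that each is a prefix of the part $tw'$ of the next one. This yields loops $w_i$ such that $ty\le x$ for $y=w_0vw_1v\cdots$. As $y$ has infinitely many events on each process of $\Pi$, we have $x=tyz$ with $z\in Z(t)$.

Lemma~\ref{lem:zeroone} gives $tv^\omega z\in K$. Since (R) is violated, $z$ is not the greatest element of $Z(t)$. Choose $z'\in Z(t)$ with $z'\not\le z$, and a prime $p\le tz'$ with $p\not\le tz$. The last event of $p$ lies in $z'$, so $p\not\le x$ by~\eqref{eq:side}. Hence the sets $F_n$ and~\eqref{eq:cover} form a cover that fails at $t$.

$(5)\Rightarrow(3)$, for separated $K$. Let $t$ violate (R). If $Z(t)$ has two elements, name them so that $z'\not\le z$, and choose a prime $p\le tz'$ with $p\not\le tz$. The set $K_p$ is recognizable and belongs to $\PD(K)$. By Lem.~\ref{lem:split} and~\eqref{eq:side}, both $K_p$ and its complement meet $K_{t'}$ for every extension $t'$ of $t$. So $K_p$ is not locally monitorable.

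Otherwise $Z(t)$ is a singleton. Then $\Pi\ne\es$, and the argument above shows that $m(x)<\infty$ for all $x\in K$. Fix $x_0\in t^{-1}K$ and put $B=m(tx_0)+|v|+1$. For each mark $r$ we have $rx_0\in K$, and we claim that
\begin{equation}\label{eq:marks}
m(r)\le m(rx_0)<m(r)+B .
\end{equation}
Indeed, let $r'=tw'v$ be a mark of $rx_0$ with $r'>r$. The primes $tw'$ and $r$ are comparable. If $tw'<r$, then $|r|<|r'|<|r|+|v|$, and there are fewer than $|v|$ such marks. Otherwise $r'=rw''v$ for a loop $w''$, and $tw''v$ is a mark of $tx_0$. There are at most $m(tx_0)$ marks of this kind, which proves~\eqref{eq:marks}.

Now let
\[
L=\{x\in K\mid \lfloor m(x)/B\rfloor\text{ is even}\}.
\]
This set is recognizable, since monadic second-order logic can count modulo $2B$ along a chain. Both $L$ and $K\sm L$ are unions of sets $F_n\sm F_{n-1}$, where $F_{-1}=\es$. As $K$ is separated, $L\in\PD(K)$.

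Every extension $t'$ of $t$ extends to a mark $r_0$. For every large $j$, the trace $r_0v^\omega$ has a mark $r\ge r_0$ with $m(r)=jB$. By~\eqref{eq:marks}, the trace $rx_0\in K_{t'}$ is in $L$ exactly if $j$ is even. So $L$ is not locally monitorable. \qed
\end{proof}

\begin{example}
Let $\dom(a)=\dom(a')=\{\alpha\}$, $\dom(b)=\{\beta\}$ and $\dom(d)=\{\alpha,\beta\}$. Consider the separated context $K=\{a,a'\}^\omega b^\omega\cup b^*d^\omega$, in which the two processes may never communicate. The recurrent primes are those in $\{a,a'\}^+$, with $Z(t)=\{b^\omega\}$, and those in $b^*d^+$, with $Z(t)=\{1\}$. All satisfy (R), so Thm.~\ref{thm:DM} holds over $K$. If $\beta$ may choose between $b$ and a second local action $b'$ at each local step, then (R) is violated at $a$.
\end{example}

For the complete behaviour of a finite-state system the criterion becomes simpler. Recall that the traces on which a deterministic asynchronous automaton has a run form a locally safety language~\cite[Prop.~1]{DM}.

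\begin{corollary}
Let $K$ be the set of maximal traces on which a given deterministic asynchronous automaton has a run. Both assertions of Thm.~\ref{thm:DM} hold over $K$ if and only if $Z(t)$ is a singleton for every recurrent $t$.
\end{corollary}

\begin{proof}
Let $F$ be the set of all traces that have a run. A trace of $F$ is maximal if no letter is enabled in the final states of the processes that have finitely many events. So $K$ is recognizable, and it is separated by Ex.~\ref{ex:sep}. If some $Z(t)$ has two elements, then the proof of $(5)\Rightarrow(3)$ gives a set $K_p\in\PD(K)$ that is not locally monitorable.

Conversely, let $Z(t)=\{z\}$ and let $v$ be rich. All prime prefixes of $tv^\omega z$ are in $\P(K)$. So this trace lies in $F$, and it is a prefix of some $tyz\in K$ with $y\in\R(\aud(t))$. Since $v$ involves all processes of $\aud(t)$, we have $y=v^\omega$. Thus (R) holds. \qed
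\end{proof}

\section{Separation and complexity}

We now turn to the first assertion of Thm.~\ref{thm:DM}. We need to know how the prime closure behaves under concatenation.

\begin{lemma}\label{lem:closure}
Let $w\in\M$ and $\es\neq X\sse\R$. Then $\ov{wX}$ consists of the traces $ry$ such that $w=rr'$, $y\in\ov X$, and $r'$ is independent of $y$.
\end{lemma}

\begin{proof}
Such a trace $ry$ is a prefix of $wy$. Each prime prefix of $wy$ is a prefix of $w$, or of $wq$ for some prime $q\le y$. Hence $ry\in\ov{wX}$.

Conversely, let $x\in\ov{wX}$. All its prime prefixes are coherent with $w$. By (T3) we have $w=rr'$ and $x=ry$, with $r'$ independent of $y$. Take an event of $y$, with causal past $q$ in $y$ and causal past $p$ in $x$. Then $wq=w\sqcup p\le wx'$ for some $x'\in X$, so $q\in\P(X)$. \qed
\end{proof}

Let $K$ be recognizable. For $A\sse\Sigma$, let $\pi_A$ be the morphism that erases the letters outside $A$. We put $g(u)=(h(\pi_A(u)))_{A\sse\Sigma}$. A \emph{block} is a set $E=g^{-1}(e)$, where $e$ is an idempotent of the finite monoid $g(\M)$. We have $EE\sse E$, and all traces of $E$ have the same alphabet. Each set $uE^\omega$ is either contained in $K$ or disjoint from it. The diagonal argument in the next proof follows Landweber~\cite{Lan}.

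\begin{proposition}\label{prop:sep}
Let $N=2|\Sigma|+2$. A recognizable context $K$ is separated if and only if, for every block $E$, every $u\in\M$ with $uE^\omega\sse K$, and every $v\in E^N$, we have
\[
K\cap\ov{uvE^\omega}\sse u\R .
\]
\end{proposition}

\begin{proof}
Assume the condition, and let $x\in K_p$. By Ramsey's theorem, $x\in uE^\omega$ for some block $E$ and some $u\ge p$. (If $x$ is finite, then $E=\{1\}$.) So $uE^\omega\sse K$, and $x\in uvE^\omega$ for some $v\in E^N$. The set $K\cap\ov{uvE^\omega}$ is prime-closed in $K$, contains $x$, and is contained in $K_p$. There are countably many such sets, so $K_p\in\PF(K)$.

Conversely, let $uE^\omega\sse K$ and $v=v_1\cdots v_N$ with $v_i\in E$. Suppose that $x\in K\cap\ov{uvE^\omega}$ and $u\not\le x$. By Lem.~\ref{lem:closure}, $uv=rr'$ and $x=ry$, where $y\in\ov{E^\omega}$ is independent of $r'$. Some event of $u$ lies in $r'$. Let $p$ be its causal past. We first show that
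\begin{equation}\label{eq:pump}
K\cap\ov{uvwE^\omega}\not\sse p\R\qquad\text{for all }w\in E^* .
\end{equation}

The occurrences of a letter in $r$ form an initial segment of its occurrences in $uv$. So among the $|\Sigma|+1$ factors $v_1v_2,\,v_3v_4,\dots,v_{N-1}v_N$ there is one, say $v_jv_{j+1}$, in which no letter has occurrences both in $r$ and in $r'$. Partition the alphabet of $E$ into the set $A$ of letters whose occurrences in $v_jv_{j+1}$ lie in $r$, and the remaining set $A'$. Every letter of $A'$ occurs in $v_j$, every letter of $A$ occurs in $v_{j+1}$, and $r$ is a prefix. Hence $A$ and $A'$ are independent.

Replace $v_j$ by an arbitrary $v'\in E$, and call the resulting product $\tilde v$. Let $\tilde r$ consist of the events of $r$ outside $v_j$, together with the $A$-events of $v'$. Since $v'$ and $v_j$ have the same letters, and $A$ and $A'$ are independent, $\tilde r$ is a prefix of $u\tilde v$. Write $u\tilde v=\tilde r\tilde r'$. Then $\tilde r'$ has the same letters as $r'$. Also $h(\tilde r)=h(r)$, because $h(\pi_A(v'))=h(\pi_A(v_j))$. So $\tilde ry\in K$, and $\tilde ry\in\ov{u\tilde vE^\omega}$ by Lem.~\ref{lem:closure}. Both $p$ and $\tilde ry$ are prefixes of $u\tilde vy$, and the last event of $p$ lies in $\tilde r'$. So $p\not\le\tilde ry$.

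Now take $v'=v_j\cdots v_Nw$. Then $\tilde v=vwv_{j+1}\cdots v_N$, so $u\tilde vE^\omega\sse uvwE^\omega$. This proves~\eqref{eq:pump}.

Suppose that $K_p=\bigcup_n(K\sm V_n\R)$ for sets of primes $V_n$. By~\eqref{eq:pump}, no set $uvwE^\omega$ with $w\in E^*$ is contained in $K\sm V_n\R$. So for all such $w$ and all $n$ there is $w'\in E^+$ with $uvww'\in V_n\R$. Applying this for $n=0,1,\dots$ in turn, we obtain a trace of $uE^\omega\sse K_p$ that lies in every $V_n\R$. This is a contradiction, so $K$ is not separated. \qed
\end{proof}

In the next theorem $K$ is given by a non-deterministic B\"uchi automaton $\mathcal B$ for $\Lin(K)$, which has an additional set of final states for finite words. The lower bound uses universality of finite automata, as do those for the monitorability of a single language in~\cite{DM,DMW}.

\begin{theorem}\label{thm:compl}
\begin{enumerate}
\item Given $(\Sigma,\dom)$ and $\mathcal B$, deciding whether $K$ has the covering property is PSPACE-complete.
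\item Given $(\Sigma,\dom)$ and $\mathcal B$, it is decidable whether both assertions of Thm.~\ref{thm:DM} hold over $K$. For each fixed $(\Sigma,\dom)$ this problem is in PSPACE.
\end{enumerate}
Both problems are PSPACE-hard for one process and three letters.
\end{theorem}

\begin{proof}
The \emph{profile} of a finite word records its alphabet and the maximal letters of its trace. It also records, for each pair of states, whether the word labels a path between them, and whether it labels such a path through a B\"uchi state. Profiles have polynomial size and can be multiplied in polynomial time. Guessing a word letter by letter, we can test in PSPACE whether it has a given profile. So we can quantify over finite traces in polynomial space, as long as the property in question depends only on profiles.

This applies to the statements ``$t\in\P(K)$'', ``$uw^\omega\in K$'' and ``$t$ and $t'$ have the same type''. For the last one we use that equivalence of B\"uchi automata is in PSPACE~\cite{SVW}. Hence recurrence, audiences, membership in $\Lambda(t)$, and the equality $h(u)=h(u')$ can all be computed in PSPACE.

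(1) We have to check (R) for each recurrent $t$. Let $\Pi=\aud(t)$, and suppose that $Z(t)$ has a greatest element $z$. Take an accepting run $\rho$ on a linearization of some $yz\in t^{-1}K$, starting in a state reached after $t$. A letter with domain in $\Pi^c$ that occurs finitely often in $z$ occurs on no cycle of $\rho$. Otherwise, repeating the cycle would give an element of $Z(t)$ with more occurrences of this letter.

If $\rho$ is finite, cut out all cycles. If it is infinite, replace a suitable suffix by the repetition of a short closed path, which visits a B\"uchi state and contains exactly the letters occurring infinitely often in $\rho$. Then cut out all cycles before that path. We obtain an accepting path or lasso of polynomial length, in which every letter with domain in $\Pi^c$ occurs as often as in $z$. Its projection is in $Z(t)$, so it equals $z$ by (T2). Thus $z=z_1z_2^\omega$, with $z_1$ and $z_2$ of polynomial length.

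We try all such pairs $z_1,z_2\in\R(\Pi^c)$. By (T2) we can test, one process at a time, whether all elements of $Z(t)$ are prefixes of $z_1z_2^\omega$. This is a reachability question in a product of $\mathcal B$ with a lasso. We then test whether
\[
\exists v\in\Lambda(t)\ \forall w\in\Lambda(t):\quad tz_1(vwz_2)^\omega\in K .
\]
This is the second half of (R), and it implies $z_1z_2^\omega\in Z(t)$. All these steps take polynomial space.

(2) By (1) and Thm.~\ref{thm:general}(3), it remains to decide separation. We search for a violation of the condition in Prop.~\ref{prop:sep}, using Lem.~\ref{lem:closure}. A value of $g$ is represented by $2^{|\Sigma|}$ profiles. We guess an idempotent $e$, and then, letter by letter, a word $uv_1\cdots v_N$ together with an assignment of its positions to $r$ and $r'$. We store the profiles of $u$ and $r$, the value of $g$ on the current $v_i$, and the alphabet of $r'$. This suffices to check that $r$ is a prefix, that $r'$ contains an event of $u$, that all $v_i$ are in $E=g^{-1}(e)$, and that $uv_1^\omega\in K$.

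It remains to find $y\in\ov{E^\omega}$ that is independent of $r'$ and satisfies $ry\in K$. A finite trace $q$ is a prefix of an element of $E^\omega$ exactly if $e\in g(q)g(\M)$. So we need $g(q)$ for the causal past $q$ of each event of $y$. As in~\cite{CMZ}, let $\partial_X(w)$ be the least prefix of $w$ that contains all events involving a process of $X\sse\Proc$. Then
\[
\partial_X(wa)=
\begin{cases}
\partial_{X\cup\dom(a)}(w)\,a&\text{if }X\cap\dom(a)\neq\es,\\
\partial_X(w)&\text{otherwise,}
\end{cases}
\]
and the causal past of the new event is $\partial_{\dom(a)}(wa)$. Hence $\Lin(\ov{E^\omega})$ is accepted by a deterministic automaton that stores all values $g(\partial_X(w))$ and blocks when a test fails. We search for an accepting path or lasso in its product with $\mathcal B$, started in the states reached after $r$ and restricted to the letters independent of $r'$. The whole procedure is effective. For fixed $(\Sigma,\dom)$ it stores a constant number of profiles and runs in polynomial space.

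For hardness, let $\mathcal A$ be a non-deterministic finite automaton over $\{a,b\}$. Over one process, consider
\[
K=L(\mathcal A)\#\{a,b\}^\omega\ \cup\ \{a,b\}^*\#\{a,b\}^*a^\omega .
\]
This context is separated by Ex.~\ref{ex:sep}. Every recurrent prime $t$ contains $\#$ and has $Z(t)=\{1\}$. If $\mathcal A$ is universal, then $t^{-1}K=\{a,b\}^\omega$ and (R) holds. If $u\notin L(\mathcal A)$, then $t=u\#b$ is recurrent, $b$ is a loop at $t$, and $t(vb)^\omega\notin K$ for all $v$. So (R) is violated. \qed
\end{proof}

\section*{Conclusion}

We have characterized the contexts over which both assertions of the theorem of Diekert and Muscholl hold, and we have shown that this is decidable for recognizable contexts. Some questions remain. Over a context that is not separated, the second assertion may hold although the covering property fails. For instance, $\PD(\R)=\{\es,\R\}$ for every alphabet. We do not characterize these contexts. We have treated weak monitorability only over $\R$ and $\R_\Gamma^\circ$. Finally, we do not know whether separation can be decided in polynomial space when the distributed alphabet is part of the input.

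\begin{thebibliography}{99}

\bibitem{Arn} A.~Arnold. A syntactic congruence for rational $\omega$-languages. \emph{Theoret. Comput. Sci.} 39:333--335, 1985.

\bibitem{CD} R.~Camerlo and F.~Dagnino. The complexity of being monitorable. arXiv:2601.04256, 2026.

\bibitem{CMZ} R.~Cori, Y.~M\'etivier, and W.~Zielonka. Asynchronous mappings and asynchronous cellular automata. \emph{Inform. and Comput.} 106:159--202, 1993.

\bibitem{DG} V.~Diekert and P.~Gastin. Local safety and local liveness for distributed systems. In \emph{Perspectives in Concurrency Theory}. Universities Press, 2009.

\bibitem{DL} V.~Diekert and M.~Leucker. Topology, monitorable properties and runtime verification. \emph{Theoret. Comput. Sci.} 537:29--41, 2014.

\bibitem{DM} V.~Diekert and A.~Muscholl. On distributed monitoring of asynchronous systems. arXiv:1208.2125, 2012.

\bibitem{DMW} V.~Diekert, A.~Muscholl, and I.~Walukiewicz. A note on monitors and B\"uchi automata. arXiv:1507.01020, 2015.

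\bibitem{Book} V.~Diekert and G.~Rozenberg, editors. \emph{The Book of Traces}. World Scientific, 1995.

\bibitem{EM} W.~Ebinger and A.~Muscholl. Logical definability on infinite traces. \emph{Theoret. Comput. Sci.} 154:67--84, 1996.

\bibitem{HS} T.~A. Henzinger and N.~E. Sara\c{c}. Monitorability under assumptions. In \emph{RV 2020}, LNCS 12399, pages 3--18. Springer, 2020.

\bibitem{Lan} L.~H. Landweber. Decision problems for $\omega$-automata. \emph{Math. Systems Theory} 3:376--384, 1969.

\bibitem{PZ} A.~Pnueli and A.~Zaks. PSL model checking and run-time verification via testers. In \emph{FM 2006}, LNCS 4085, pages 573--586. Springer, 2006.

\bibitem{SVW} A.~P. Sistla, M.~Y. Vardi, and P.~Wolper. The complementation problem for B\"uchi automata with applications to temporal logic. \emph{Theoret. Comput. Sci.} 49:217--237, 1987.

\bibitem{VV} D.~Varacca and H.~V\"olzer. Temporal logics and model checking for fairly correct systems. In \emph{LICS 2006}, pages 389--398. IEEE, 2006.

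\end{thebibliography}
\end{document}
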